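# The Price of Learning the Prior in Minimal Peer Prediction

Claude

*Autonomous unpublished manuscript*

Empirical peer shadowing [Witkowski and Parkes 2013] elicits votes from agents with subjective beliefs by learning the signal prior from one vote on each of many other items. We ask whether these are the right votes to learn from. With bounded payments, we compare an agent's incentive to observe her signal with the best incentive that a designer who knew her beliefs could offer. We determine the best worst-case ratio, up to absolute constants, for every number $m$ of peers, every number $n$ of other items, every number $r$ of votes per other item, and every belief change bound $b$. With many peers, the ratio is of order $\min\{1,\sqrt{bL}\}$, where $L=\min\{r,\sqrt{r\ln(en)}\}$. One vote per item therefore yields only order $\sqrt b$, however many items there are, and exact knowledge of the signal prior does no better. In contrast, $1/b^2$ votes on a single other item yield a constant. The mechanism attaining the bound is minimal, is strictly truthful for every admissible belief, and does not need to know $b$.

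## 1. INTRODUCTION

Consider a platform that collects binary votes on similar items, called *worlds*. Each agent votes in one world and has her own beliefs about how votes are generated. The platform wants a *minimal* mechanism, meaning one that asks for nothing but the vote. Witkowski and Parkes [2013] give such a mechanism. It takes one report from every other world, estimates the signal prior, and scores the agent against a peer relative to this estimate. They prove truthfulness with $O(b^{-2}\log(1/b))$ worlds, where $b$ is a lower bound on how far a signal moves an agent's belief.

For truthfulness alone, one report from one other world is enough (Section 2). What, then, are further samples good for, and where should they be taken? We answer this in terms of the *strength* of incentives. The question matters most when the agent's own world has many more votes than the others, as with a popular product or a large poll. A designer who knows the prior can turn these votes into much stronger incentives. A designer who must learn the prior is limited by the worlds she learns from.

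Suppose that payments lie in $[0,1]$, and that the mechanism sees $m$ peers from the agent's world and $r$ reports from each of $n$ other worlds. Our main result is that the largest fraction of the known-prior incentive that can be guaranteed is, up to absolute constants,

$$\min\Big\{1,\ \ \frac{L}{\sqrt m}+\sqrt{bL},\ \ \frac{nr}{m}+\sqrt{bnr}\Big\},\qquad L=\min\big\{r,\sqrt{r\ln(en)}\big\}. \tag{1}$$

The second term reflects how finely the distribution of world states can be resolved. The third arises from beliefs under which one signal is rare. With many peers, a constant fraction is attainable if and only if $r=\Omega(1/b)$ and $r\ln(en)=\Omega(1/b^2)$. More worlds can thus replace votes per world, but only at an exponential rate, and only until $r$ falls to order $1/b$.

Section 2 sets up the model, and Section 3 computes the known-prior benchmark. Section 4 gives a mechanism that does as well, for every belief and up to a constant, as an informed designer with $\min\{m,L^2\}$ peers. Section 5 adds a component for rare signals and attains (1). Section 6 proves that (1) is optimal and finds the exact ratio for $m=r=1$, $b=0$. Section 7 discusses what remains open.

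### Related Work

Peer prediction originates with Miller et al. [2005], who assume a known prior. Dasgupta and Ghosh [2013] and Witkowski and Parkes [2013] replace this knowledge with reports on other tasks. Shnayder et al. [2016] and Kamble et al. [2015] extend the approach to more signals. Recently, Kong [2026] and Aznag et al. [2026] proved sharp bounds on the number of tasks needed for dominant truthfulness and for estimating mutual information. Those bounds concern the existence of mechanisms, and they do not compare incentives with a known-prior optimum.

Our objective is the gain from effort under bounded payments, as in Li et al. [2022]; see also Frongillo and Witkowski [2017] and Kong [2021]. Li et al. study a forecaster who reports a belief about a verifiable outcome. In one dimension, they show that knowing the prior mean suffices for optimal incentives, and that without it the guarantee is of the order of the square of the optimum. We find that when only a signal is reported, the prior mean no longer suffices.

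The closest mechanism is the top-flop bet of Baillon and Xu [2021], in which an agent bets on whether her item is rated above another item. This is the base case of our construction. With $r$ ratings per item it exploits $r$ peers. We raise this to $\min\{r^2,r\ln(en)\}$ while keeping exact truthfulness.

The quantity $1/L$ is known from statistics. Over a wide range of parameters, it is the Wasserstein rate for estimating a binomial mixing distribution [Tian et al. 2017; Vinayak et al. 2019]. We borrow the use of Chebyshev polynomials and moment matching from that work. Its estimators cannot simply be plugged in, because an additive error can overturn the incentives of an agent whose belief changes little. Our impossibility proof also uses the observation that different priors and signals can produce the same posterior [Jurca and Faltings 2011; Radanovic and Faltings 2013].

## 2. MODEL

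We use the model of Witkowski and Parkes [2013], identifying a world's state $T$ with its probability of a high signal. States are independent across worlds. Given its state, a world's signals are independent, each equal to $1$ (high) with probability $T$ and $0$ (low) otherwise.

*Definition 2.1 (Admissible belief).* A belief is a distribution $\mu$ for $T$. It is admissible if its support is a finite subset of $(0,1)$ with at least two points.

Fix an agent with belief $\mu$ and signal $S$. All expectations are taken under her belief, with the other agents truthful. Her signal prior is $p=E[T]$. A high signal raises her prediction for a peer by $\operatorname{Var}(T)/p$, and a low signal lowers it by $\operatorname{Var}(T)/(1-p)$. Her *belief change* is the smaller of these, so

$$\operatorname{Var}(T)\le\text{belief change}\le 2\operatorname{Var}(T). \tag{2}$$

For $0\le b<1/2$, let $\Theta_b$ be the set of admissible beliefs with belief change at least $b$.

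A mechanism pays an amount in $[0,1]$. The amount depends on the agent's report, on the reports of $m\ge1$ peers, and on $r\ge1$ reports from each of $n\ge1$ other worlds. Incentives depend only on the difference $D\in[-1,1]$ between the payments for reporting high and low, averaged over any randomization. Every such function $D$ of the others' reports is implemented by paying $(1\pm D)/2$, so we identify the mechanism with $D$.

Truthful reporting gains $G_h=E[SD]$ over always reporting low, and $G_l=-E[(1-S)D]$ over always reporting high.

*Definition 2.2 (Incentive).* The incentive of $D$ at $\mu$ is $I(D,\mu)=\min\{G_h,G_l\}$.

When nonnegative, this is the largest cost that the agent would bear to observe her signal. It is positive exactly when truthful reporting is her unique best response. Positivity for all admissible beliefs is therefore strict ex post subjective incentive compatibility. Note that $I$ is concave in $D$.

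*Definition 2.3 (Guarantee).* Let $V_m(\mu)=\max_D I(D,\mu)$ be the best incentive available to a designer who knows $\mu$. The optimal guarantee is

$$\rho(m,n,r,b)=\sup_D\ \inf_{\mu\in\Theta_b}\frac{I(D,\mu)}{V_m(\mu)}.$$

The benchmark does not depend on $n$ or $r$, since an informed designer can simulate the other worlds.

*Example.* Empirical peer shadowing applies the quadratic score $1-(y-Y)^2$ to $y=\hat p\pm d$. Here $Y$ is a peer's report and $\hat p$ is the empirical frequency in other worlds. The payment difference is $4d(Y-\hat p)$, which we normalize to $D=Y-\hat p$. Then $E[D]=0$ and $I(D,\mu)=\operatorname{Var}(T)>0$ for every $n\ge1$. This is the calculation behind the mechanism of Dasgupta and Ghosh [2013].

We write $x\gtrsim y$ if $x\ge cy$ for an absolute constant $c>0$, and $x\asymp y$ if this holds in both directions. Throughout,

$$\Lambda=\min\{r,\ln(en)\},\quad L=\sqrt{r\Lambda},\quad M=\min\{m,L^2\},\quad R=\min\{m,nr\}.$$

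## 3. PRELIMINARIES

We first express incentives as comparisons between two worlds.

### 3.1. Matches

A *match* consists of $J$ independent, identically distributed rounds, each won, lost or tied. Let $u$ be the probability that a round is not tied, and let $\delta\in(0,u)$ be the probability of a win minus that of a loss. Let $X$ and $Y$ count the wins and losses. Define

$$\Gamma_J(\delta,u)=\min\big\{1,\ \delta\sqrt{J/u},\ J\delta\big\}.$$

Multiplying $J$ or $\delta$ by $c\le1$ leaves at least a fraction $c$ of this quantity.

**LEMMA 3.1.** *We have $E[\operatorname{sgn}(X-Y)]\le\Gamma_J(\delta,u)$. Conversely, suppose that $f(y,x)=-f(x,y)$, and that $f(x,y)\ge\min\{1,\sqrt x-\sqrt y\}$ for $x>y$. Then $E[f(X,Y)]\gtrsim\Gamma_J(\delta,u)$. In particular, this holds for $f=\operatorname{sgn}(x-y)$.*

PROOF. Condition on $N=X+Y$. Then $Z=X-Y$ is a sum of $N$ independent signs with mean $\zeta=\delta/u$.

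The laws of the sign sequence and of its negative have Hellinger affinity $(1-\zeta^2)^{N/2}$. Their total variation distance, which bounds $E[\operatorname{sgn}Z\mid N]$, is thus at most $\sqrt{1-(1-\zeta^2)^N}\le\min\{1,\zeta\sqrt N\}$. The first claim follows from $E\sqrt N\le\min\{\sqrt{Ju},Ju\}$.

For the second claim, let $N\ge1$ and $\theta=\operatorname{artanh}\zeta\ge\zeta$. Relative to fair signs, $Z$ has density proportional to $e^{\theta Z}$. Hence

$$E[f\mid N]=E\big[\,|f|\tanh(\theta|Z|)\mid N\big].$$

Also, $|Z|$ is stochastically larger than under fair signs, since its relative density is proportional to $\cosh(\theta|Z|)$. Fair signs have $EZ^2=N$ and $EZ^4\le3N^2$. The Paley–Zygmund inequality therefore gives $\Pr(|Z|\ge\sqrt N/2\mid N)\ge3/16$. On this event, $|\sqrt X-\sqrt Y|\ge|Z|/\sqrt{2N}\ge1/\sqrt8$. So $E[f\mid N]\gtrsim\min\{1,\zeta\sqrt N\}$.

Since $EN^2\le Ju+(Ju)^2$, the same inequality gives $\Pr(N>Ju/2)\ge\min\{1,Ju\}/8$. On this event $N\ge\max\{1,Ju\}/2$, and so

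$$E[f]\gtrsim\min\{1,Ju\}\cdot\min\big\{1,\zeta\sqrt{\max\{1,Ju\}}\big\}=\Gamma_J(\delta,u).\qquad\square$$

### 3.2. The Known-Prior Benchmark

Let $T'$ be the state of an independent copy of the agent's world. Comparing one signal from each world is a round of a match. From the side of the larger state, its parameters are

$$\delta=|T-T'|,\qquad u=T(1-T')+T'(1-T).$$

From now on, $\delta$ and $u$ denote these random variables, and $\Gamma_J=\Gamma_J(\delta,u)$.

**LEMMA 3.2.** *Let $O$ be the peers' reports and $O'$ their counterpart in the copy. Suppose that $E[D\mid O]=\gamma E[f(O,O')\mid O]$ for an antisymmetric function $f$ and a number $\gamma$. Then $I(D,\mu)=\frac\gamma2E[(T-T')f(O,O')]$.*

PROOF. Antisymmetry gives $E[D]=0$, so $G_h=G_l$. The other worlds are independent of $(T,S,O)$, so $G_h=\gamma E[Tf(O,O')]$. Exchanging the two copies shows that $E[T'f]=-E[Tf]$. □

Let $K$ be the number of high signals among the $m$ peers, and let $q(K)=E[T\mid K]$. The function $q$ is nondecreasing, because binomial likelihood ratios are monotone.

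**LEMMA 3.3.** *For every $\lambda\in[0,1]$, we have $V_m(\mu)\le E|q(K)-\lambda|$. Moreover, $E[\delta\Gamma_m]\lesssim V_m(\mu)\le E[\delta\Gamma_m]$.*

PROOF. For every $D$,

$$I(D,\mu)\le(1-\lambda)G_h+\lambda G_l=E[(q(K)-\lambda)D]\le E|q(K)-\lambda|.$$

Averaging over $\lambda=q(K')$, where $K'$ is the count in the copy, gives

$$V_m(\mu)\le E|q(K)-q(K')|=E[(T-T')\operatorname{sgn}(K-K')].$$

An informed designer can simulate $K'$ and use $D=\operatorname{sgn}(K-K')$. By Lemma 3.2, this attains half of the right-hand side. Now apply Lemma 3.1 conditionally on $(T,T')$. □

## 4. AMPLIFIED COMPARISON

We would like to compare the agent's world with another world that has $M$ reports, but the available worlds have only $r$. We therefore score an imagined long match by a polynomial of low degree. Each monomial involves so few rounds that a real world can supply them. The resulting estimate is unbiased but can be very large, and clipping it would introduce bias. We instead use weights that bound the payment and multiply all expected payment differences by one common factor.

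### 4.1. Mechanism

Let $\kappa=M/r=\min\{\Lambda,m/r\}$. If $\kappa<32$, use a top-flop bet: $D$ is the sign of the difference between the counts of high reports among $\min\{m,r\}$ peers and among equally many agents in one other world.

Otherwise, let $k$ be the largest odd integer that is at most $\kappa/32$, and put

$$a=2k-1,\qquad J=k^2,\qquad s=\lfloor r/(2k)\rfloor,\qquad B=81^k.$$

Since $k\ge\kappa/96$ and $s\ge r/(4k)$, these choices satisfy

$$as\le r,\qquad M/384\le Js\le m,\qquad n\ge e^{16k}. \tag{3}$$

Let $C_k$ be the Chebyshev polynomial of degree $k$, and define

$$P(z)=\frac1{2k}\int_0^z\Big(\frac{C_k(v)}{v}\Big)^2dv,\qquad Q(x,y)=P\Big(\frac{\sqrt x-\sqrt y}2\Big)P\Big(\frac{\sqrt x+\sqrt y}2\Big).$$

For count vectors $\mathbf k,\mathbf k'\in\{0,\dots,s\}^J$, set

$$f(\mathbf k,\mathbf k')=Q\Big(\frac1J\sum_i\mathbf 1[k_i>k'_i],\ \frac1J\sum_i\mathbf 1[k_i<k'_i]\Big).$$

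Lemma 4.1 shows that $Q$ is a polynomial of degree at most $a$. Thus $f$ expands into products of at most $a$ indicators. In each product, replace the distinct variables $k'_i$ that occur, in order, by $z_1,z_2,\dots$. Call the result $g(\mathbf k,\mathbf z)$, where $\mathbf z\in\{0,\dots,s\}^a$.

The *Amplified Comparison Mechanism* has three steps.

1. Form $J$ disjoint blocks of $s$ peers, and let $\mathbf K$ list their counts of high reports. In each other world $j$, form $a$ disjoint blocks of size $s$, with counts $\mathbf Z^j$.
2. For each $j$, compute
$$A_j=\max_{\mathbf k}\Big|\frac1n\sum_{l\ne j}g(\mathbf k,\mathbf Z^l)\Big|,\qquad w_j=\max\{0,\,1-A_j/3\}.$$
3. Use the payment difference $D=\frac1n\sum_j w_j\,g(\mathbf K,\mathbf Z^j)$.

The weight $w_j$ depends neither on world $j$ nor on the agent's world.

### 4.2. Analysis

**LEMMA 4.1.** *The function $Q$ is an antisymmetric polynomial of degree at most $a$, whose coefficients have absolute sum at most $B$. It satisfies $|Q|\le1$ on $[0,1]^2$. For integers $J\ge X>Y\ge0$,*

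$$Q(X/J,Y/J)\ge\pi^{-4}\min\{1,\sqrt X-\sqrt Y\}.$$

PROOF. Since $k$ is odd, $P$ is an odd polynomial of degree $a$, and $|C_k(\sin\varphi)|=|\sin k\varphi|$. The integrand is therefore at most $\min\{k^2,v^{-2}\}$ on $[0,1]$ and at least $4k^2/\pi^2$ on $[0,1/k]$. It follows that

$$\tfrac2{\pi^2}\min\{1,kz\}\le P(z)\le1\qquad(0\le z\le1).$$

This gives both bounds on $Q$, using $\sqrt X+\sqrt Y\ge1$.

Because $P$ is odd, $Q$ is antisymmetric, and it is unchanged when $\sqrt x$ or $\sqrt y$ changes sign. Hence it is a polynomial in $x,y$ of degree at most $a$. The recurrence $C_{k+1}=2vC_k-C_{k-1}$ bounds the absolute coefficient sum of $C_k$ by $3^k$. The sums for $P$ and $Q$ are then at most $9^k$ and $81^k$. □

**LEMMA 4.2.** *If $\kappa\ge32$, then $|D|\le1$ for all reports. For every belief, there is a number $\gamma\ge1/2$ with $E[D\mid\mathbf K]=\gamma E[f(\mathbf K,\mathbf K')\mid\mathbf K]$, where $\mathbf K'$ is an independent copy of $\mathbf K$.*

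PROOF. Lemma 4.1 gives $|g|\le B$. Let $A=\max_{\mathbf k}|\frac1n\sum_lg(\mathbf k,\mathbf Z^l)|$ and $w=\max\{0,1-A/3\}$. Then $|A-A_j|\le B/n$, so $|w-w_j|\le B/(3n)$. By (3),

$$|D|\le wA+\frac{B^2}{3n}\le\frac34+\frac{B^2}{3n}\le1.$$

The blocks of a world are exchangeable, so the substitution defining $g$ preserves the expectation of each product. Thus $E[g(\mathbf k,\mathbf Z^j)]=E[f(\mathbf k,\mathbf K')]\in[-1,1]$. Since $w_j$, $\mathbf Z^j$ and $\mathbf K$ are independent, the identity holds with $\gamma=E[w_1]\ge1-E[A_1]/3$.

It remains to show that $E[A_1]\le3/2$. We use a standard consequence of symmetrization and the finite-class maximal inequality [Boucheron et al. 2005, Section 3]. Suppose that a class of functions bounded by $B$ takes at most $\Pi$ vectors of values on any $N$ points. Then, for $N$ i.i.d. points,

$$E\max_g\Big|\sum_{l=1}^N\big(g(\mathbf Z^l)-Eg\big)\Big|\le2B\sqrt{2N\ln(2\Pi)}.$$

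The values $g(\mathbf k,\mathbf Z^l)$ depend on $\mathbf k$ only through the position of each $k_i$ relative to at most $na$ observed counts. So we may take $\Pi=(2na+1)^J$, for which $\ln(2\Pi)\le k^2\ln(8kn)\le2k^2\ln n$. Using $n\ge e^{16k}$ and $B\le e^{4.4k}$,

$$E[A_1]\le1+4Bk\sqrt{\frac{\ln n}n}\le1+16k^{3/2}e^{-3.6k}\le\frac32.\qquad\square$$

**THEOREM 4.3.** *For every admissible belief, the Amplified Comparison Mechanism satisfies*

$$I(D,\mu)\gtrsim E[\delta\Gamma_M]\ge V_{\lfloor M\rfloor}(\mu).$$

*In particular, it is strictly ex post subjective incentive compatible.*

PROOF. The second inequality follows from Lemma 3.3. If $\kappa<32$, then $\min\{m,r\}\ge M/32$, and the first follows from Lemmas 3.1 and 3.2.

Otherwise, condition on states $T>T'$. Comparing one block from each world is a round of a new match, with parameters $(\delta_1,u_1)$. Lemma 3.1 gives $\delta_1\gtrsim\Gamma_s$, and a union bound gives $u_1\le\min\{1,su\}$. By Lemmas 3.1 and 4.1, the conditional expectation of $f(\mathbf K,\mathbf K')$ is $\gtrsim\Gamma_J(\delta_1,u_1)$. We distinguish two cases.

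- If $su\le1$, then $\Gamma_s=s\delta$, and $\Gamma_J(\delta_1,u_1)\gtrsim\Gamma_J(s\delta,su)=\Gamma_{Js}$.
- If $su>1$, then $\Gamma_s=\min\{1,\delta\sqrt{s/u}\}$, and $\Gamma_J(\delta_1,u_1)\ge\min\{1,\sqrt J\delta_1\}\gtrsim\Gamma_{Js}$.

By (3), $\Gamma_{Js}\gtrsim\Gamma_M$. States $T<T'$ are handled by antisymmetry. Lemmas 3.2 and 4.2 now give the claim. □

## 5. THE COMPARISON AND RACE MECHANISM

If one signal is very rare, a typical other world shows no instance of it. It then pays to pool all $nr$ reports.

### 5.1. Mechanism

In this section, let $s=\min\{m,r\}$ and $N=\min\{n,\lfloor m/s\rfloor\}$, so that $s\le M$ and $Ns\ge R/2$. The *race for high* is the following procedure.

1. In round $j=1,\dots,N$, read $s$ new peer reports and $s$ reports from other world $j$.
2. Stop after the first round in which a high report appears.
3. Set $D=1$ if high reports appeared only among the peers, and $D=-1$ if they appeared only in the other world. In all other cases, set $D=0$.

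The *race for low* exchanges the two signals and negates $D$. The *Comparison and Race Mechanism* $D^*$ is the average of the two races and the Amplified Comparison Mechanism.

### 5.2. Analysis

**LEMMA 5.1.** *Let $\mathcal E$ be the event that $\min\{T,T'\}\le1/2$ and $u\le1/(4s)$. For every admissible belief, the race for high satisfies*

$$I(D,\mu)\gtrsim E\Big[\frac{\delta^2}{u+1/R}\,\mathbf 1_{\mathcal E}\Big].$$

PROOF. A block of peers contains a high report with probability $X=1-(1-T)^s$. Let $\bar x=E[X]$. Summing over the stopping round gives

$$E[D\mid T]=(X-\bar x)\phi(X),\qquad\phi(x)=\sum_{j=0}^{N-1}(1-x)^j(1-\bar x)^j.$$

Since $\phi$ is nonincreasing, $E[D]=\operatorname{Cov}(X,\phi(X))\le0$. So $G_l=G_h-E[D]\ge G_h$, and $I(D,\mu)=\operatorname{Cov}(X,T\phi(X))$.

Let $H$ be the minimum of $N$ and a geometric variable on $\{1,2,\dots\}$ with success probability $\bar x$. Then

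$$\psi(x):=x\phi(x)=E[1-(1-x)^H]$$

is increasing and concave. By concavity of $X$ in $T$, the ratio $T/X$ is nondecreasing and at least $1/s$. Hence $T\phi(X)-\psi(X)/s=(T/X-1/s)\psi(X)$ is nondecreasing in $T$, and

$$I(D,\mu)\ge\frac1s\,E\big[(X-\bar x)(\psi(X)-\psi(\bar x))\big]. \tag{4}$$

We claim that, for all $x\in[0,1]$,

$$|\psi(x)-\psi(\bar x)|\gtrsim\frac{|x-\bar x|}{x+\bar x+1/N}. \tag{5}$$

(Case 1): $\bar x\ge1/4$. Here $\psi'\ge\Pr(H=1)\ge1/4$, which gives (5).

(Case 2): $\bar x<1/4$. Put $j_0=\min\{N,\lfloor1/\bar x\rfloor\}$ and $y=\bar x+1/(4j_0)\le1/2$. We use $1-z\ge4^{-z}$ on $[0,1/2]$. If $j_0=N$, then $\Pr(H=j_0)\ge1/4$. Otherwise, each integer in $[j_0/2,j_0]$ has probability at least $\bar x/4$, and $j_0\bar x\ge1/2$. Either way, $\Pr(j_0/2\le H\le j_0)\ge1/16$. Since $(1-y)^{j_0}\ge4^{-5/4}$, we get $\psi'(y)=E[H(1-y)^{H-1}]\gtrsim j_0$. Concavity and monotonicity give $|\psi(x)-\psi(\bar x)|\gtrsim\min\{1,j_0|x-\bar x|\}$. This implies (5), because $1/j_0\le2\bar x+1/N$.

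Let $X'=1-(1-T')^s$. By (4) and (5),

$$s\,I(D,\mu)\gtrsim E\Big(\sqrt{X+\tfrac1N}-\sqrt{\bar x+\tfrac1N}\Big)^2\ge\operatorname{Var}\sqrt{X+\tfrac1N}\ge\frac14E\frac{(X-X')^2}{X+X'+2/N}.$$

On $\mathcal E$, we have $\max\{T,T'\}\le2u\le1/(2s)$. Thus $|X-X'|\ge s\delta/2$ and $X+X'\le4su$. The lemma follows from $Ns\ge R/2$. □

**THEOREM 5.2.** *The mechanism $D^*$ is strictly ex post subjective incentive compatible. For every $b$ and every $\mu\in\Theta_b$, the ratio $I(D^*,\mu)/V_m(\mu)$ is at least an absolute constant times (1).*

PROOF. Let

$$W=E\min\big\{\delta,\ \delta^2\sqrt{M/u},\ R\delta^2\big\}.$$

We first show that $I(D^*,\mu)\gtrsim W$. Pairs of states with $u>1/(4M)$ satisfy $\delta\Gamma_M\ge\frac12\min\{\delta,\delta^2\sqrt{M/u}\}$, so Theorem 4.3 accounts for them. Every other pair is covered by Lemma 5.1 or by its mirror image for the race for low. Such a pair satisfies

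$$\frac{\delta^2}{u+1/R}\ge\frac{\delta^2}2\min\{1/u,R\}\ge\frac{\delta^2}2\min\{\sqrt{M/u},R\}.$$

Concavity of $I$ now gives $I(D^*,\mu)\gtrsim W$. Also, $W\ge E[\delta^2]=2\operatorname{Var}(T)$. This is positive, and by (2) it is at least $b$.

Next, we bound $V_m(\mu)\le E[\delta\Gamma_m]$. Partition the pairs of states into three classes, according to which term attains the minimum in $W$. The first class contributes at most $W$. The second contributes at most $\sqrt{m/M}\,W$, and the third at most $(m/R)W$.

For $b>0$, the last two classes have a further bound. On each of them the minimum is at least $\lambda\delta^2$, with $\lambda=\sqrt M$ and $\lambda=R$, respectively. By Cauchy–Schwarz, the class contributes at most

$$E[\delta\,\mathbf 1_{\text{class}}]\le\sqrt{W/\lambda}\le W/\sqrt{b\lambda}.$$

Altogether,

$$\frac{V_m(\mu)}W\le1+\frac2{\sqrt{M/m}+\sqrt{b\sqrt M}}+\frac2{R/m+\sqrt{bR}}.$$

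If $M=m$, the first fraction on the right is at most $2$; otherwise $\sqrt M=L$. If $R=m$, the second is at most $2$; otherwise $R=nr$. This yields (1). □

## 6. OPTIMALITY

### 6.1. A Matching Bound

We construct two agents who see opposite signals but hold almost the same beliefs about everything the mechanism observes. Write $[t]$ for a point mass at $t$.

Let $0<t_1<t_2\le\min\{2t_1,2/3\}$ and $\bar t=(t_1+t_2)/2$. Define distributions on $\{t_1,t_2\}$ by

$$\alpha(t_i)=\frac{1-t_i}{2(1-\bar t)},\qquad\beta(t_i)=\frac{t_i}{2\bar t}.$$

A high signal under $\alpha$ gives the same posterior as a low signal under $\beta$. Other worlds could still reveal which of the two holds, so we add a small mass to hide the difference. For $256b\le\varepsilon\le1/2$ and finitely supported distributions $\nu,\nu'$ on $(0,1)$, put

$$\mu=(1-\varepsilon)\alpha+\tfrac\varepsilon2\nu+\tfrac\varepsilon2[7/8],\qquad\mu'=(1-\varepsilon)\beta+\tfrac\varepsilon2\nu'+\tfrac\varepsilon2[7/8].$$

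Let $\eta$ be the total variation distance between the laws of the $nr$ reports from other worlds under $\mu$ and $\mu'$.

**LEMMA 6.1.** *Both beliefs lie in $\Theta_b$, and both have $V_m\gtrsim\delta\Gamma_m$, evaluated at the states $(t_1,t_2)$. Every mechanism has incentive at most $\varepsilon+2\bar t\eta$ at one of them.*

PROOF. Under either belief, $\operatorname{Var}(T)\ge(1-\varepsilon)\frac\varepsilon2(7/8-2/3)^2\ge\varepsilon/256\ge b$. By (2), both lie in $\Theta_b$. Each gives both $t_1$ and $t_2$ probability at least $1/8$, so Lemma 3.3 gives the bound on $V_m$.

Let $d(t)$ and $\tilde d(t)$ be the expectations of $D$ when the agent's world has state $t$ and the other worlds follow $\mu$ and $\mu'$, respectively. Then $|d-\tilde d|\le2\eta$. Since $(1-\bar t)t_i\alpha(t_i)=\bar t(1-t_i)\beta(t_i)=t_i(1-t_i)/2$,

$$(1-\bar t)G_h(\mu)+\bar t\,G_l(\mu')\le\varepsilon+\sum_{i=1}^2\frac{t_i(1-t_i)}2\,|d(t_i)-\tilde d(t_i)|\le\varepsilon+2\bar t\eta.\qquad\square$$

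The next lemma determines how much mass is needed to hide the difference.

**LEMMA 6.2.** *Let $f:\{0,1\}^r\to[-1,1]$, and let $F(t)$ be its expectation in state $t$. Let $\omega$ be the maximum minus the minimum of $F$ on $[1/4,3/4]$. Then*

$$|F'(t)|\le24L\,(\omega+1/n)\qquad\text{for }t\in[3/8,5/8].$$

*If $\Lambda=r$, the term $1/n$ can be omitted.*

PROOF. Let $Z_1,\dots,Z_r$ be signals in state $t$, and let $\chi_i=(Z_i-t)/(t(1-t))$. Then

$$F(t+z)=E\Big[f(Z)\prod_i(1+z\chi_i)\Big]=:\sum_jc_jz^j.$$

The $\chi_i$ are independent and centered, with variance at most $64/15$. Cauchy–Schwarz gives $c_j^2\le\binom rj(64/15)^j$.

Put $z_0=\frac18\sqrt{\Lambda/r}\le\frac18$ and $\ell=\lceil2\Lambda\rceil\le3\Lambda$. For $j>\ell$, the bound $\binom rj\le(er/j)^j$ gives

$$|c_j|z_0^j\le\Big(\frac{e\Lambda}{15j}\Big)^{j/2}\le e^{-j}.$$

The terms beyond degree $\ell$ vanish if $\Lambda=r$. Otherwise, they sum to at most $e^{-\ell}\le1/n$ on $[-z_0,z_0]$. So the polynomial $\sum_{j=1}^\ell c_jz^j$ is bounded by $\omega+1/n$ on this interval.

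Bernstein's inequality states that a polynomial of degree $\ell$ bounded by $1$ on $[-1,1]$ has derivative at most $\ell$ in absolute value at $0$. Hence $|c_1|\le(\ell/z_0)(\omega+1/n)$, and $\ell/z_0\le24L$. □

**THEOREM 6.3 (MAIN RESULT).** *For all $m,n,r\ge1$ and $0\le b<1/2$,*

$$\rho(m,n,r,b)\asymp\min\Big\{1,\ \frac L{\sqrt m}+\sqrt{bL},\ \frac{nr}m+\sqrt{bnr}\Big\}.$$

PROOF. Theorem 5.2 gives the lower bound. Since $\rho\le1$, it suffices to prove the upper bound for each of the last two terms when that term is at most $1/32$.

(Case 1): Balanced signals. Let $\sigma=1/\sqrt m+\sqrt{b/L}$, so that the second term is $L\sigma\le1/32$. Take $t_1=1/2-\sigma$, $t_2=1/2+\sigma$ and $\varepsilon=256L\sigma^2$. Then $256b\le\varepsilon\le1/4$.

For $f$, $F$ and $\omega$ as in Lemma 6.2,

$$E_\beta F-E_\alpha F=2\sigma\big(F(t_2)-F(t_1)\big)\le96L\sigma^2(\omega+1/n)\le\tfrac\varepsilon2(\omega+1/n).$$

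Placing $\nu$ at a maximizer and $\nu'$ at a minimizer of $F$ on $[1/4,3/4]$ therefore gives

$$E_{\mu'}F-E_\mu F\le\varepsilon/(2n). \tag{6}$$

Finitely supported distributions on $[1/4,3/4]$ induce a compact convex set of laws on $\{0,1\}^r$. The left-hand side of (6) is linear in $f$ and affine in the laws induced by $\nu$ and $\nu'$. By the minimax theorem, one pair $(\nu,\nu')$ satisfies (6) for all $f$.

For this pair, the total variation distance is at most $\varepsilon/(4n)$ per world, so $\eta\le\varepsilon/4$. By Lemma 6.1, every mechanism has incentive at most $2\varepsilon$ at one of the two beliefs. Since $\sigma\ge1/\sqrt m$, we have $\Gamma_m=1$ at $(t_1,t_2)$, and so $V_m\gtrsim\sigma$ at both. Hence $\rho\lesssim L\sigma$.

(Case 2): A rare signal. Let $\tau=1/m+\sqrt{b/(nr)}$, so that the third term is $nr\tau\le1/32$. Take $t_1=\tau$, $t_2=2\tau$, $\nu=\nu'=[7/8]$ and $\varepsilon=256nr\tau^2$. Again $256b\le\varepsilon\le1/4$.

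The states under $\mu$ and $\mu'$ can be coupled to differ by at most $\tau$, so $\eta\le nr\tau$. By Lemma 6.1, every mechanism has incentive at most $259nr\tau^2$ at one of the two beliefs. At $(t_1,t_2)$ we have $u\le3\tau$ and $m\tau\ge1$, so $V_m\gtrsim\tau$ at both. Hence $\rho\lesssim nr\tau$. □

When $\Lambda=r$, the right-hand side of (6) can be replaced by $0$. The two beliefs then have the same first $r$ moments. The upper bound $O(r/\sqrt m+\sqrt{br})$ therefore holds even for a designer who is told these moments exactly. For $r=1$, this is a designer who knows the signal prior.

**COROLLARY 6.4.** *If $b>0$ and $m\ge1/b^2$, then $\rho\asymp\min\{1,\sqrt{bL}\}$. For $r=1$ this is of order $\sqrt b$, which empirical peer shadowing already attains with one other world.*

PROOF. The third term in (1) is at least $\sqrt{bL}$. If $bL\le1$, then $L/\sqrt m\le bL\le\sqrt{bL}$. This gives the formula. Empirical peer shadowing has incentive $\operatorname{Var}(T)$, while $V_m\le E[\delta]\le\sqrt{2\operatorname{Var}(T)}$. By (2), its ratio is at least $\sqrt b/2$. □

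### 6.2. An Exact Constant

For $r\ge m$ the guarantee is of constant order, and a simple mechanism brings it close to $1$ as $n$ grows. The *Median Split* counts the high reports among $m$ agents in each of the $N=n+1$ worlds, excluding the agent being scored. It ranks the worlds by count, breaking ties at random. It sets $D=1$ if her world is among the top $\lfloor N/2\rfloor$, $D=-1$ if it is among the bottom $\lfloor N/2\rfloor$, and $D=0$ otherwise.

Zhang et al. [2025] impose a related quota on an agent's own reports. The optimality argument below is the classical one for unbiased tests [Lehmann and Romano 2005, Chapter 4].

**THEOREM 6.5.** *Let $\rho_n=1-2^{-n}\binom n{\lfloor n/2\rfloor}$. If $r\ge m$, the Median Split has incentive at least $\rho_nV_m(\mu)$ at every admissible belief. If $m=r=1$, no ex post subjective incentive compatible mechanism has a larger incentive at any admissible belief, and $\rho(1,n,1,0)=\rho_n$.*

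PROOF. Write $q(K)=q(0)+\sum_{j=1}^mc_j\mathbf 1[K\ge j]$ with $c_j\ge0$, and let $p_j=\Pr(K\ge j)$. Lemma 3.3, with $\lambda$ equal to $q$ at a median of $K$, gives $V_m\le\sum_jc_j\min\{p_j,1-p_j\}$.

Let $\Phi(z)=E[\min\{U,N-U\}]/N$ for $U\sim\operatorname{Bin}(N,z)$. By exchangeability of the worlds, $E[D]=0$ and $E[\mathbf 1[K\ge j]D]=\Phi(p_j)$. The incentive is therefore $\sum_jc_j\Phi(p_j)$.

The function $\Phi$ is the Bernstein polynomial of a concave function, so it is concave, and it vanishes at $0$ and $1$. Hence $\Phi(z)\ge2\Phi(1/2)\min\{z,1-z\}$. The formula for the mean absolute deviation of a fair binomial gives $2\Phi(1/2)=\rho_n$. This proves the first claim.

Now let $m=r=1$. The $N$ reports are then i.i.d. with mean $p$. Let $U$ be their sum and $Y$ the peer's report. Suppose that $D$ has $G_h,G_l\ge0$ at all admissible beliefs. Letting the belief tend to $[p]$ shows that $E[D]=0$ for every $p\in(0,1)$. The polynomials $p^j(1-p)^{N-j}$ are linearly independent, so $E[D\mid U]=0$. Consequently,

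$$E[YD\mid U]=-E[(1-Y)D\mid U]\le\min\{U,N-U\}/N.$$

Thus $I(D,\mu)=c_1E[YD]\le c_1\Phi(p)$, which is the incentive of the Median Split. At $p=1/2$, an informed designer obtains $c_1/2$ with $D=2Y-1$. So no guarantee exceeds $2\Phi(1/2)=\rho_n$. □

## 7. CONCLUSION

The signal prior suffices to make binary minimal peer prediction truthful. When many peers are available, strong incentives also require information about how states vary across worlds, and this comes only from repeated reports within those worlds. Theorem 6.3 gives the trade-off for all sample sizes and belief change bounds. With many peers, order $1/b^2$ reports from other worlds are necessary and sufficient for a constant fraction of the known-prior incentive. At that budget, the reports must be concentrated in a bounded number of worlds.

The constants in our general mechanism are far from practical, and we have not addressed the efficient computation of its weights. As in empirical peer shadowing, truthful reporting is a strict equilibrium but need not be the only one. The exact constant for general $m$ and $r$ remains open, as does the corresponding trade-off for more than two signals.
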